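# On the Limits of Model Selection for Least Squares in Kernel Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in the worst case, model selection cannot make least squares classification competitive with the support vector machine unless the selection carries almost as many bits as the feature space has dimensions. This holds for every procedure which picks one of $2^B$ classifiers, each the sign of an affine function of the training labels. The candidates may use arbitrary kernels, and the choice among them may depend on the labels and even on the true target. Our main result is a dimension-free direct product theorem: on a noise-free problem made of $K$ equally likely blocks with independent random targets, selection improves on the best single such classifier by at most $O(((B+1)/K)^{1/14})$.

We then construct problems which are separable in $N$ feature dimensions. For $n\ge N^2$ examples and $B+1\le cN/(\log n)^9$, the best worst-case error of these procedures has exact order $(\log n)^{-1/2}$. The support vector machine has error at most $N/n$, and $O(N\log n)$ bits suffice to match it up to a constant. For any fixed $A\ge2$ and $0<\delta<1$, a second family keeps the error above an absolute constant with $N^A$ examples and $N^{1-\delta}$ bits.

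**Keywords:** kernel methods, model selection, relevant dimension, lower bounds, direct product theorems

## 1. Introduction

Braun, Buhmann, and Müller (2008) proved that, if the regression function lies in the range of the integral operator of a smooth kernel, the label information concentrates in the leading kernel PCA components. They turned this into a classifier: select a kernel width and a number of components from the data, fit the labels by least squares, and take the sign. On most of their benchmarks this is as accurate as a support vector machine (SVM). They also suggest that a data set which looks low-dimensional and noisy at every width probably has a large Bayes error.

It is natural to ask whether the method still works when the classes are merely separable in some feature space. A bad example for one kernel does not settle this, because the method uses the labels to choose its kernel. Moreover, as observed in Section 6.3 of their paper, a basis adapted to the target reduces every problem to one dimension. The question is therefore quantitative: how much must the selection step learn about the target before least squares can do the rest?

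Consider an example. The inputs lie on $K$ spheres of dimension about $\log n$, and on each sphere the classes are separated, without noise, by an unknown quadratic surface. An SVM with the quadratic kernel works in $N\asymp K\log^2n$ dimensions and has error at most $N/n$. Now list any $2^B$ combinations of a kernel and a number of components, and let an oracle pick the one with the smallest test error. If $n\ge N^2$ and $B+1\le cN/(\log n)^9$, there is a target on which the oracle's choice still has error at least $c/\sqrt{\log n}$.

Lower bounds for estimators which are linear in the labels are well known for the squared loss (Donoho and Johnstone, 1998; see Kamath et al., 2020, for related dimension bounds). They do not transfer to classification, since a poor regression estimate can have the right sign (Muthukumar et al., 2021). For the zero-one loss, Daniely et al. (2014) treat convex surrogates on non-separable data. The closest earlier result we know is that of Dagan and Feldman (2020), who prove an exponential lower bound for learning large margin separators by non-adaptive statistical queries. There, the input distribution is unknown and the queries have limited precision. Here, the input distribution is known, the weights on the labels are arbitrary real functions of all inputs, and the model is chosen after the labels have been seen.

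Our contributions are the following. (1) We prove a direct product theorem which transfers average-case lower bounds for a single linear rule to rules with model selection (Section 3). (2) We determine, up to constants, the best error of rules with limited model selection for polynomial class boundaries on a union of spheres (Section 4). (3) For quadratic boundaries, we determine the number of bits needed to match the SVM, up to powers of $\log n$.

## 2. Preliminaries

The inputs $X_1,\dots,X_n$ are drawn i.i.d. from a known distribution. The labels are $Y_i=f(X_i)$ for an unknown target $f$ with values in $\{\pm1\}$. The error of a classifier is $\operatorname{err}(\hat f)=P_X(\hat f(X)\ne f(X))$. We put $\operatorname{sign}0=-1$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

A *linear rule* is a classifier
$$\hat f(x)=\operatorname{sign}\Big(a_0+\sum_{i=1}^na_iY_i\Big),$$
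where $a_0,\dots,a_n$ are arbitrary measurable functions of $x,X_1,\dots,X_n$. A *$B$-bit rule* consists of a fixed list of at most $2^B$ linear rules $\hat f_\alpha$ and a method for choosing one of them. Whatever the method, its expected error is at least $E\min_\alpha\operatorname{err}(\hat f_\alpha)$.

**Lemma 1** *Kernel principal component regression (kPCR) followed by the sign, with the number of components and one of $J$ given kernels selected in any way, is a $\lceil\log_2(nJ)\rceil$-bit rule.*

**Proof** For a given kernel and dimension $d$, the fitted function is $\sum_{j\le d}(u_j^\top Y)f_j(x)$. The eigenvectors $u_j$ of the kernel matrix and the kernel PCA components $f_j$ depend only on the inputs. ■

The same reasoning covers kernel ridge regression, multiple kernel learning and learned feature maps, provided that the last step is a least squares or ridge fit and the tuned parameters occupy $B$ bits.

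## 3. The Label Vector and Model Selection

A single linear rule may fail only because it lacks a few bits of information about the target. To defeat model selection, we combine many independent copies of a problem.

### 3.1 Decomposing the Problem into Blocks

In a *block problem*, the input space consists of $K$ disjoint blocks of probability $1/K$ each. The target is random and independent of the inputs, and its restrictions $f_1,\dots,f_K$ to the blocks are independent.

Fix the training inputs and a test point $x$ in block $l$. Let $V_l$ be the span of the constant $1$ and the training labels in that block, viewed as functions of $f_l$. Put
$$\varepsilon_l(x)=\inf_{R\in V_l}P\big(\operatorname{sign}R\ne f_l(x)\big).$$
Let $\varepsilon_{\rm lin}$ be the mean of this quantity over the training inputs and the test point. This is the infimum of the expected error of a single linear rule, because labels from other blocks only add an independent offset.

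### 3.2 The Interaction between Blocks

We would like to show that a linear rule is exponentially unlikely to do much better than $\varepsilon_{\rm lin}$, and then take a union bound over the list. The difficulty is that its errors in different blocks are dependent.

For instance, let $K$ be even, let $y_1,\dots,y_K$ be fair signs, and guess $y_j$ by $\operatorname{sign}(-\sum_{l\ne j}y_l)$. Each guess is independent of the sign it tries to predict. Yet all guesses are right when $\sum_ly_l=0$, which has probability of order $K^{-1/2}$. A selection step can exploit events of this kind.

Theorem 1 in Appendix A shows that such events give no real advantage over using $V_j$ directly. For one test point $x_j$ in each block and every linear rule, it gives
$$P\Big(\frac1K\sum_j\mathbf 1\{\hat f(x_j)\ne f(x_j)\}\le\frac1K\sum_j\varepsilon_j(x_j)-\delta\Big)\le\exp(1-c\delta^{14}K).\tag{1}$$
Here the probability is over the target. The bound does not depend on $n$, on the size of the weights, or on any margin.

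### 3.3 The Gain from Model Selection

**Corollary 1** *For every block problem and every list of at most $2^B$ linear rules,*
$$E\min_\alpha\operatorname{err}(\hat f_\alpha)\ge\varepsilon_{\rm lin}-C\Big(\frac{B+1}K\Big)^{1/14}.$$

**Proof** Draw one independent test point from each block, and let $e_\alpha$ be the fraction on which $\hat f_\alpha$ errs. By Jensen's inequality, $E\min_\alpha\operatorname{err}(\hat f_\alpha)\ge E\min_\alpha e_\alpha$. Condition on all inputs and apply (1) with a union bound. This yields
$$\varepsilon_{\rm lin}-E\min_\alpha e_\alpha\le\int_0^1\min\{1,2^Be^{1-c\delta^{14}K}\}\,d\delta\le C\Big(\frac{B+1}K\Big)^{1/14}.\qquad■$$

Thus $o(K)$ bits give no asymptotic gain. This order is optimal. If the targets are constant fair signs on the blocks and there are no examples, then $\varepsilon_{\rm lin}=1/2$, while a list with $B=K$ contains a perfect classifier.

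## 4. Polynomial Class Boundaries

Let the blocks be the unit spheres of $K$ mutually orthogonal $D$-dimensional subspaces, each with the uniform distribution. Let $\mathcal P_m$ be the space of functions which are polynomials of degree at most $m$ on each sphere. Its dimension is at most
$$N=K\binom{D+m}m.$$
For $m\ge2$, this is the function space of the kernel $(1+\langle x,x'\rangle)^m$, since the squared norm of the $l$th component of $x$ is the indicator of the $l$th sphere. The targets are the functions $\operatorname{sign}p$, where $p\in\mathcal P_m$ vanishes identically on no sphere.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ and $N^2\le n\le e^{cD}$, and put*
$$\varepsilon=\min\Big\{1,\ m\sqrt{\frac{\log(D/\log n)}{\log n}}\Big\}.$$

*(a) If $B+1\le c\varepsilon^{14}K$, then for every list of at most $2^B$ linear rules there is a target with $E\min_\alpha\operatorname{err}(\hat f_\alpha)\ge c\varepsilon$.*

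*(b) kPCR with one suitable polynomial kernel and all components of nonzero variance has expected error at most $C\varepsilon$ for every target.*

*(c) The hard margin SVM with kernel $(1+\langle x,x'\rangle)^m$ and no separate offset has expected error at most $N/(n+1)$ for every target.*

*(d) There is a $B$-bit rule with $B\le CN\log n$, selecting from the training data, with expected error at most $(N+1)/n$ for every target.*

The proof is in Appendix B. Two choices of parameters are instructive.

*Quadratic boundaries.* Take $m=2$ and $D=\lceil c^{-1}\log n\rceil$. Then $\varepsilon\asymp(\log n)^{-1/2}$ and $N\asymp K\log^2n$, so (a) applies whenever $B+1\le cN/(\log n)^9$. By (d), this threshold is optimal up to a factor $C(\log n)^{10}$. If $K$ is a sufficiently large power of $\log n$, the lower bound holds with a sample size which is exponential in a power of $N$.

*Constant error.* Fix $A\ge2$ and $0<\delta<1$. Take $m=\lceil5A/\delta\rceil$, $K=D^{\lceil2m/\delta\rceil}$ and $n=\lceil N^A\rceil$, and let $D\to\infty$. Then $\log n/\log D\le4Am/\delta+o(1)<m^2$, so eventually $\varepsilon=1$. Also $N^{1-\delta}=o(K)$. Hence every $N^{1-\delta}$-bit rule has worst-case error at least an absolute constant, while the error of the SVM tends to zero.

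## 5. Discussion

### 5.1 Relevant Dimension Estimation as a Diagnostic

Theorem 2 does not conflict with the bound of Braun et al. (2008), which assumes that the target lies in the range of the integral operator. It limits how far their practical conclusions extend beyond that assumption. Separability in a feature space of moderate dimension is not enough. Even a large test error for exponentially many kernels, at every number of components, is compatible with a Bayes error of zero which an ordinary SVM nearly attains.

### 5.2 Scope of the Bounds

The results concern test error, and not the in-sample estimate of the noise level. They count the bits in the tuned parameters, so they do not cover tuning with unlimited precision. The constants are not meant for practical sample sizes, and we do not claim that the exponent $14$ is optimal.

## 6. Conclusion

On a problem with many independent parts, model selection helps a linear rule substantially only if it supplies a number of bits proportional to the number of parts. For the quadratic boundaries of Section 4, choosing a kernel for which least squares matches the SVM takes as many bits as describing the classifier itself, up to powers of $\log n$. It remains open whether the same is true on a single sphere.

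## Appendix A. Proof of the Main Theorem

We first prove two lemmas, and then state the assumptions and the theorem. The cited inequalities are collected in Appendix C.

### A.1 Preliminaries

The first lemma is a form of the usual leave-one-out formula. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Lemma 2** *Let $(z_l,y_l)\in\mathbb R^q\times\mathbb R$ for $0\le l\le p$. Let $\lambda^{(l)}$ be a least squares fit to all pairs except the $l$th, let $s_l^2$ be its residual sum of squares, and put $r_l=y_l-\lambda^{(l)}\cdot z_l$. Call $l$ regular if $z_lz_l^\top\preceq\sum_{i\ne l}z_iz_i^\top$. Then at most $2q$ indices are irregular, and*
$$\sum_{l\text{ regular}}\min\{1,r_l^2/s_l^2\}\le8.$$

**Proof** The leverages $z_l^\top(\sum_iz_iz_i^\top)^+z_l$ sum to at most $q$, and an irregular index has leverage above $1/2$.

Let $\lambda$ be a fit to all pairs, with residuals $e_i$ and $S^2=\sum_ie_i^2$. Fix a regular $l$ and put $d_i=(\lambda-\lambda^{(l)})\cdot z_i$. The normal equations give $\sum_ie_id_i=0$ and $\sum_{i\ne l}(e_i+d_i)d_i=0$. Hence
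$$d_l^2\le\sum_{i\ne l}d_i^2=e_ld_l,$$
so $|d_l|\le|e_l|$. It follows that $r_l^2=(e_l+d_l)^2\le4e_l^2$ and $s_l^2=S^2-e_l^2-e_ld_l\ge S^2-2e_l^2$. Therefore $\min\{1,r_l^2/s_l^2\}\le8e_l^2/S^2$. ■

The second lemma uses the Fourier method of Halász (1977). The use of the Brascamp–Lieb inequality for small ball bounds follows Rudelson and Vershynin (2015).

**Lemma 3** *Let $Z$ be a matrix with $\nu$ rows, and let $E_1,\dots,E_L$ be disjoint sets of columns, $L\ge36$. Suppose that, restricted to any $E_g$, every row has distance at least $1$ from the span of the other rows. If $\sigma$ has independent fair signs, then for every $z$,*
$$P(\|Z\sigma-z\|_\infty\le2)\le(20L^{-1/4})^\nu.$$

**Proof** Let $Z_l$ be the columns of $Z$ and let $G$ be standard Gaussian in $\mathbb R^\nu$. The probability is at most
$$e^{2\nu}Ee^{-\|Z\sigma-z\|^2/2}\le e^{2\nu}E\prod_l|\cos\langle G,Z_l\rangle|\le e^{2\nu}\max_gE\prod_{l\in E_g}|\cos\langle G,Z_l\rangle|^L.$$
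The first inequality uses $e^{-\|y\|^2/2}=Ee^{i\langle G,y\rangle}$, and the second is Hölder's inequality.

Fix $g$ and put $\Sigma=\sum_{l\in E_g}Z_lZ_l^\top$. The diagonal entries of $\Sigma^{-1}$ are the inverse squares of the distances in the hypothesis, so $\operatorname{tr}\Sigma^{-1}\le\nu$. Thus at least $\nu/2$ eigenvalues of $\Sigma$ are at least $1/2$. The covariance of $(\langle G,Z_l\rangle)_{l\in E_g}$ therefore dominates $\Pi/2$ for an orthogonal projection $\Pi$ of rank at least $\nu/2$. This vector is distributed as $\Pi G'/\sqrt2+h$, with $G'$ standard Gaussian and $h$ independent of $G'$.

Condition on $h$ and put $c_l=\|\Pi e_l\|^2\le1$. Apply (C1) to the unit vectors $\Pi e_l/\sqrt{c_l}$ with $c_l>0$. The expectation is at most
$$\prod_l\Big(E\big|\cos(\sqrt{c_l/2}\,\gamma+h_l)\big|^{L/c_l}\Big)^{c_l},\qquad\gamma\sim\mathcal N(0,1).$$
Since $|\cos x|\le\exp(-2\operatorname{dist}(x,\pi\mathbb Z)^2/\pi^2)$, each integrand is at most $\exp(-L\operatorname{dist}(\gamma,\Gamma)^2/\pi^2)$, where $\Gamma$ is an arithmetic progression with step at least $\pi\sqrt2$. The normal density sums to less than $1$ over any translate of $\Gamma$. Each inner expectation is thus at most $\int e^{-Lt^2/\pi^2}dt\le6/\sqrt L$. Finally, $\sum_lc_l\ge\nu/2$ and $e^2\sqrt6<20$. ■

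### A.2 Assumptions

(A1) The random elements $\xi_1,\dots,\xi_K$ are independent, and $y_l\in\{\pm1\}$ is a function of $\xi_l$.

(A2) Each $V_l$ is a vector space of real measurable functions of $\xi_l$ which contains the constants. We put $\varepsilon_l=\inf_{R\in V_l}P(\operatorname{sign}R\ne y_l)$.

(A3) The predictors are $R_j(\xi)=\sum_lR_{jl}(\xi_l)$, with $R_{jl}\in V_l$.

### A.3 The Main Result

**Theorem 1** *Under (A1)–(A3), for all $0<\delta\le1$,*
$$P\Big(\frac1K\sum_j\mathbf 1\{\operatorname{sign}R_j\ne y_j\}\le\frac1K\sum_j\varepsilon_j-\delta\Big)\le\exp(1-c\delta^{14}K).$$

Inequality (1) is the case $\xi_l=f_l$. The idea of the proof is to regress each predictor on a few randomly chosen other predictors. After this correction, a small random set of blocks interacts essentially through one low-dimensional vector, over which we can take a supremum.

**Proof** Call the event $\mathcal A$, assume $P(\mathcal A)=e^{-b}>0$, and write $P_{\mathcal A}$ for conditioning on it. Put $\eta=\delta/9$ and
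$$L=\lceil(150/\eta)^4\rceil,\quad q=\lceil(b+1)/\eta^2\rceil,\quad u=\lceil C_0q/\eta^3\rceil,\quad p=\lceil32Lu/\eta\rceil.$$
Here $C_0\ge1$ is an absolute constant so large that $8q\log(eu/q)\le\eta^2u$. We have $q+2u+Lp\le C\delta^{-14}(b+1)$. It therefore suffices to derive a contradiction from $K\ge q+2u+Lp$.

Let $\xi'$ be an independent copy of $\xi$, and put $Z_{jl}=R_{jl}(\xi_l)-R_{jl}(\xi'_l)$. Independently, choose uniformly random disjoint index sets $H,U,U',E_1,\dots,E_L$ with
$$|H|=q,\qquad|U|=u,\qquad|U'|=u-1,\qquad|E_g|=p.$$
These sets remain independent of $(\xi,\xi')$ under $P_{\mathcal A}$.

Write $Z_{Hl}=(Z_{hl})_{h\in H}$. For $j\in U$, let $\lambda_j^g$ be the minimum norm least squares fit of $Z_{jl}$ on $Z_{Hl}$ over $l\in E_g$. Let $s_j^g$ be its residual norm, and put $r_{jl}^g=Z_{jl}-\lambda_j^g\cdot Z_{Hl}$ for all $l$.

Call $l\in U\cup U'$ *regular* if $Z_{Hl}Z_{Hl}^\top\preceq\sum_{i\in E_g}Z_{Hi}Z_{Hi}^\top$ for every $g$. Let $I$ be the set of irregular indices in $U$. Define
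$$\Delta_j^g=\sum_{l\in U\setminus\{j\}\text{ regular}}r_{jl}^g-\sum_{l\in U'\text{ regular}}r_{jl}^g.$$
For each $j$, we omit the superscript when $g$ is the first index minimizing $s_j^g$. In Steps 1 and 2, $j$ is a uniformly random element of $U$.

*Step 1: $\Delta_j$ is small.* Fix $Z$ and put $W=(U\setminus\{j\})\cup U'$. Given $j$ and $H$, a random element $l$ of $W$ is exchangeable with the elements of $E_g$. Lemma 2, applied to $E_g\cup\{l\}$, gives
$$E\big[\min\{1,(r_{jl}^g/s_j^g)^2\}\,\mathbf 1\{l\text{ regular}\}\big]\le8/p.$$
The same exchangeability for an element of $U$ gives $E|I|\le2uLq/p\le\eta q$.

Given $j,H,W$ and the sets $E_g$, the two sums in $\Delta_j^g$ come from a random halving of $W$. Generate this halving by pairing the elements at random and tossing a coin for each pair. This shows that the conditional mean of $(\Delta_j^g)^2$ is at most $2\sum_{l\in W\text{ regular}}(r_{jl}^g)^2$. By Chebyshev's inequality, $P(|\Delta_j^g|>s_j^g)\le32u/p$. Since $Z$ was arbitrary, summing over $g$ and applying Markov's inequality to $|I|$ give
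$$P_{\mathcal A}(|\Delta_j|>s_j)\le\eta,\qquad P_{\mathcal A}(|I|>q)\le\eta.\tag{2}$$

*Step 2: $R_j$ is not small.* Fix $S=H\cup\{j\}$ and the sets $E_g$. For $i\in S$, let $s_i$ be the minimum over $g$ of the distance, on the columns $E_g$, from row $i$ of $Z$ to the span of the other rows in $S$. This agrees with the earlier definition of $s_j$. Call $i$ *delicate* if $s_i>0$ and $|R_i(\xi)|\le s_i$.

Exchange $\xi_l$ and $\xi'_l$ according to independent fair signs $\sigma_l$. This preserves $P$ and leaves every $s_i$ unchanged. It replaces $R_i(\xi)$ by
$$\tfrac12\big(R_i(\xi)+R_i(\xi')\big)+\tfrac12\sum_l\sigma_lZ_{il}.$$
Put $\nu=\lceil\eta(q+1)\rceil$. Apply Lemma 3 to any $\nu$ rows with $s_i>0$, each divided by $s_i$. The probability that at least $\nu$ indices are delicate is at most
$$\binom{q+1}\nu(20L^{-1/4})^\nu\le\Big(\frac{20e}{150}\Big)^\nu\le e^{-\eta q}.$$
Under $P_{\mathcal A}$ it is at most $e^{b-\eta q}\le\eta$. As $j$ is uniform in $S$, we get $P_{\mathcal A}(j\text{ delicate})\le2\eta$. With $\tilde R_j=R_j(\xi)-\Delta_j$, it follows from (2) that
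$$P_{\mathcal A}(\operatorname{sign}\tilde R_j\ne\operatorname{sign}R_j)\le3\eta.\tag{3}$$

*Step 3: the corrected predictors decouple.* Fix all the random index sets. For $j\in U\setminus I$, we have
$$\tilde R_j=\phi_j(\xi_j)+\lambda_j\cdot\beta+\theta_j(I),$$
where
$$\phi_j=R_{jj}-\sum_{h\in H}\lambda_{jh}R_{hj}\in V_j,\qquad\beta=\sum_{l\in U}Z_{Hl}\in\mathbb R^q,$$
$$\theta_j(I)=R_j(\xi')-\phi_j(\xi'_j)+\sum_{l\notin U}Z_{jl}+\sum_{l\in I}r_{jl}+\sum_{l\in U'\text{ regular}}r_{jl}.$$
For a deterministic set $I_0\subset U$ with $|I_0|\le q$, consider
$$\Gamma(I_0)=\sup_{\beta\in\mathbb R^q}\sum_{j\in U\setminus I_0}\Big(\varepsilon_j-\mathbf 1\big\{\operatorname{sign}\big(\phi_j(\xi_j)+\lambda_j\cdot\beta+\theta_j(I_0)\big)\ne y_j\big\}\Big).$$
Under $P$, condition on $\xi'$ and on $\xi_l$ for $l\notin U\setminus I_0$. This fixes all $\phi_j$, $\lambda_j$ and $\theta_j(I_0)$. For each $\beta$, the summands are then independent, and their means are nonpositive by (A2).

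On any sample, varying $\beta$ produces at most $(eu/q)^q$ sign patterns. By (C2) and the choice of $C_0$, we have $P(\Gamma(I_0)>2\eta u)\le e^{-2\eta^2u}$. There are at most $(eu/q)^q\le e^{\eta^2u}$ sets $I_0$. Hence
$$P_{\mathcal A}\Big(\max_{I_0}\Gamma(I_0)>2\eta u\Big)\le e^{b-\eta^2u}\le\eta.$$
Together with (2), this shows that with $P_{\mathcal A}$-probability at least $1-2\eta$,
$$\frac1u\sum_{j\in U}\big(\varepsilon_j-\mathbf 1\{\operatorname{sign}\tilde R_j\ne y_j\}\big)\le2\eta+\frac qu\le3\eta.$$
The left side is at most $1$, so its mean under $P_{\mathcal A}$ is at most $5\eta$. By (3), and because $U$ is uniform and independent of $\xi$,
$$E_{\mathcal A}\,\frac1K\sum_j\big(\varepsilon_j-\mathbf 1\{\operatorname{sign}R_j\ne y_j\}\big)\le8\eta<\delta.$$
This contradicts the definition of $\mathcal A$. ■

## Appendix B. Proof of Theorem 2

To apply Corollary 1, we need a lower bound on one sphere. The notation of this appendix is independent of Appendix A.

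**Proposition 1** *There is an absolute constant $k_0$ such that, for integers $m\ge2$, $k\ge k_0$ and $D\ge32k$, there is a random polynomial of degree at most $m$ on $S^{D-1}$ whose sign $f$ has the following property. Suppose that $x_0,\dots,x_n$ are unit vectors with $|\langle x_i,x_j\rangle|\le\rho\le1/8$ for $i\ne j$, and that*
$$n^2\kappa\le e^{-k},\qquad\kappa=\big(4\rho^2+3\sqrt{k/D}\big)^{k/2}.$$
*Then, for all real $a_0,\dots,a_n$,*
$$P\Big(\operatorname{sign}\Big(a_0+\sum_{i=1}^na_if(x_i)\Big)\ne f(x_0)\Big)\ge c\min\{1,m/\sqrt k\}.$$

The target will depend on one random direction. We show that the weights of an accurate rule, projected onto this direction, must have a sharp peak at the test point. Their low-degree part is too smooth to produce such a peak, and the remainder behaves like noise.

### B.1 Preliminaries

Let $w$ be uniform on the sphere of radius $\sqrt D$, and put $t_i=\langle w,x_i\rangle$. The law $\mu$ of $t_i$ has density $c_D(1-t^2/D)^{(D-3)/2}$, with $c_D\asymp1$. For $i\ne0$, the joint density of $(t_i,t_0)$ lies between two positive absolute constants on $[0,1]^2$.

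The target equals $+1$ where $\langle w,x\rangle\in S$. Here $S$ is a random union of at most $m/2$ bounded intervals, independent of $w$. Up to a null set, this is the sign of a nonzero polynomial of degree at most $m$.

Put $v(h)=\sum_{i=1}^na_ih(t_i)$ and $v(S)=v(\mathbf 1_S)$. The rule predicts $+1$ exactly when $v(S)$ exceeds a fixed threshold. We normalize $\sum_{i\ge1}a_i^2=1$. The case $v=0$ is treated in B.4.

Let $\Pi$ be the projection in $L^2(\mu)$ onto polynomials of degree at most $k$. There is a real polynomial $q$ of degree at most $k$, depending on $w$, such that
$$v(h)=\int hq\,d\mu+z(h),\qquad z(h)=v(h-\Pi h).$$

**Lemma 4** *We have $E|z(h)|^2\le2\|h\|_{L^2(\mu)}^2$. If $h$ is bounded and $\Pi h=0$, then $E|v(h)|^4\le4\|h\|_\infty^4$, and for every interval $J$,*
$$\Big|E\big[|v(h)|^2\mathbf 1_J(t_0)\big]-\sum_{i\ge1}a_i^2E\big[|h(t_i)|^2\mathbf 1_J(t_0)\big]\Big|\le e^{-k}\|h\|_\infty^2.$$

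**Proof** Suppose $\Pi h=0$, and let $\mathcal V$ be spanned by at most three of the points other than $x_i$. The projection of $x_i$ onto $\mathcal V$ has squared length at most $3\rho^2/(1-2\rho)\le4\rho^2$.

Conditioning on the projection of $w$ onto $\mathcal V$ amounts to averaging over a Haar orthogonal map $O$ of $\mathcal V^\perp$. By the addition formula, the conditional mean of $h(t_i)$ has squared $L^2$ norm
$$\sum_{j>k}|\hat h_j|^2\,EP_j(\langle x_i,Ox_i\rangle).$$
Here $\hat h_j$ are the coefficients of $h$ in the orthonormal polynomials of $\mu$, and $P_j$ are the Gegenbauer polynomials with $P_j(1)=1$.

Laplace's formula reads $P_j(y)=E(y+i\sqrt{1-y^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. It gives $|P_j(y)|\le E(|y|+|\zeta|)^k$ for $j>k$. Also $|\langle x_i,Ox_i\rangle|\le4\rho^2+|\zeta'|$, where $\zeta'$ is a coordinate of a uniform unit vector in $\mathcal V^\perp$. Both coordinates have $L^k$ norm at most $\sqrt{k/(D-3)}$. Hence the conditional mean has norm at most $\kappa\|h\|_{L^2(\mu)}$.

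Now expand the moments in the statement. Every term in which some training index occurs only once gains a factor $\kappa$. The coefficients have absolute sum at most $n$ for second moments and $n^2$ for fourth moments. The remaining fourth order terms contribute at most $3\|h\|_\infty^4$. ■

### B.2 The Random Target

We use an absolute constant $C_*\ge32\pi$, fixed in B.3, and an integer $\lambda$, fixed in B.4. The number $k_0$ is chosen last. Until the final step, $c$ and $C$ do not depend on $\lambda$.

Put $T=\sqrt k$ and $b(\theta)=T\sin\theta$. Choose an odd integer $Q\in[C_*k,C_*k+2]$, and put $\theta_i=2\pi i/Q$ and $b_i=b(\theta_i)$. Let $s=\min\{\lfloor m/2\rfloor,\lfloor T\rfloor\}$, and choose a multiple $M$ of $8s$ with $1/(2T)\le\theta_M\le1/T$. Then $T\le M\le CT$ and $1/3\le b_M\le1$.

We partition $(0,b_M]$ at three scales:

- The *cells* are $J_i=(b_i,b_{i+1}]$ for $0\le i<M$. Their lengths are of order $1/T$.
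- Each cell is divided into $\lambda$ *slivers* of equal length in $\theta$.
- The cells are grouped into $s$ *segments* of $M'=M/s$ consecutive cells.

For a segment $\Sigma$, let $\mathcal F_\Sigma$ consist of the following intervals of slivers in $\Sigma$:

- the empty interval, and all intervals within one cell;
- all intervals with an endpoint at the first, middle or last cell boundary of $\Sigma$;
- for each $j\ge0$ with $2^j\le2M'$, the runs of $2^{j+1}$ cells starting a multiple of $2^j$ cells from the left end, truncated to $\Sigma$.

Then $|\mathcal F_\Sigma|\le9\lambda^2M'$. By a *probe* we mean $b(2\pi i/k^2)$, with $i$ uniform modulo $k^2$. The set $S$ is drawn by one of three methods, each used with probability $1/3$.

1. Take the union of independent uniform members of the families $\mathcal F_\Sigma$.
2. Independently in each segment, choose as a piece either the whole segment or a uniform cell, with probability $1/2$ each. Include each piece independently with probability $1/2$.
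3. Draw $s$ independent probes and discard those in $[0,b_M]$. The rest, together with the segment boundaries, delimit at most $2s$ consecutive pieces. Include each piece independently with probability $1/2$.

In all cases $S$ is a union of at most $s$ intervals.

Put $U=(b_{M/8},b_{3M/8}]$ and $\eta=1/(100\lambda^2)$. Call $w$ *successful* if $t_0\in U$ and the error probability given $w$ is at most $\eta/M'$. Write $\iota_y=\mathbf 1_{(0,y]}$ for $y\ge0$ and $\iota_y=-\mathbf 1_{(y,0]}$ for $y<0$.

**Lemma 5** *Let $w$ be successful. Let $I\subset J_{i_0}$ be the sliver containing $t_0$, and put $\tau=v(I)$. Then $\tau>0$, and:*

*(i) $|v(J_i)|\le12(1+|i-i_0|)\tau$ for all $0\le i<M$;*

*(ii) $|v(J_i)|\le4\tau$ for $M/2\le i<M$;*

*(iii) a probe $y$ satisfies $|v(\iota_y)|\le6s\tau$ with probability at least $1-2/T$.*

**Proof** Under each method, the error probability is at most $3\eta/M'$. Let $\Sigma$ be the segment containing $t_0$.

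Since $3\eta|\mathcal F_\Sigma|/M'<1$, method 1 has an outcome in the other segments for which the rule is right on every member of $\mathcal F_\Sigma$. Thus all members containing $t_0$ have larger $v$ than all members avoiding it. Comparing with $\emptyset$ and $I$, we see that the former have $v>0$ and the latter have $v<\tau$.

Splitting at $I$ shows that $J_{i_0}$, $\Sigma$, and the half of $\Sigma$ containing $t_0$ each have $v\le3\tau$. A cell $J_i\subset\Sigma$ lies together with $J_{i_0}$ in a run from $\mathcal F_\Sigma$ of at most $4(1+|i-i_0|)$ cells. The run has $v>0$, and each of its cells has $v\le3\tau$. This proves (i) inside $\Sigma$.

If $\Sigma$ contains cells with $i\ge M/2$, then $b_{M/2}$ is its middle boundary. For any later cell boundary $b_i$ of $\Sigma$, the initial part of $\Sigma$ up to $b_i$ has $v>0$. Hence $-3\tau<v((b_{M/2},b_i])<\tau$, which proves (ii) inside $\Sigma$.

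In methods 2 and 3, suppose that $\Sigma$ and $J$ are distinct pieces, and fix the inclusion of all other pieces. If the rule is right for all four ways of including $\Sigma$ and $J$, then $|v(J)|<v(\Sigma)$. Thus a piece with $|v(J)|>3\tau$ forces conditional error at least $1/4$.

A cell outside $\Sigma$ with $|v|>3\tau$ would therefore force error at least $1/(16M')>3\eta/M'$ under method 2. This completes (i) and (ii).

Finally, let $\pi_0$ be the probability that a probe $y$ lies outside $[0,b_M]$ and has $|v(\iota_y)|>6s\tau$. If method 3 draws such a probe, some piece has $|v|>3\tau$. Hence
$$\tfrac18\min\{1,s\pi_0\}\le\tfrac14\big(1-(1-\pi_0)^s\big)\le3\eta/M',$$
so $\pi_0\le1/M\le1/T$. A probe lies in $[0,b_M]$ with probability at most $\theta_M/\pi+2/k^2\le1/T$. This proves (iii). ■

### B.3 Filtering Out the Low-Degree Part

**Lemma 6** *There is an absolute constant $C_1$, independent of $C_*$, such that the following holds for large $k$. Let $q$ be a real polynomial of degree at most $k$, and put $F(y)=\int\iota_yq\,d\mu$. Suppose that $|F|\le A$ at a probe with probability at least $1-3/T$. Then there is a real trigonometric polynomial $P$ of degree at most $C_1k$ with*
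$$|P(\theta)|\le3Ae^{C_1T},\qquad|F(b(\theta))-P(\theta)|\le Ae^{-k}\qquad\text{for all }\theta.$$

**Proof** Put $W=\max_{[-T,T]}|F|$. Since $D\ge32k$, the density of $\mu$ is analytic on $|y|\le4T$, with modulus between $e^{-Ck}$ and $e^{Ck}$.

Divide $[-T,T]$ into $2k+1$ equal intervals and apply the mean value theorem on every second one. This gives $k+1$ points, at least $2T/(2k+1)$ apart, at which $|q|\le We^{Ck}$. On $|y|\le4T$, the absolute values of their Lagrange polynomials sum to at most $(5(2k+1))^k/k!\le e^{Ck}$. Hence $|F|\le We^{Ck}$ on this disc.

By Cauchy's estimate, a Taylor polynomial of $F$ of degree $d\le Ck$ approximates it within $We^{-2k}$ on $[-T,T]$. Let $P$ be this polynomial evaluated at $b(\theta)$.

The set where $|P|>A+We^{-2k}$ consists of at most $4d$ arcs and contains at most $3k^2/T$ of the probe angles. Its measure is therefore at most $6\pi/T+8\pi d/k^2\le20/T$. The Remez inequality (C3) gives $\max|P|\le(A+We^{-2k})e^{C_1T}$. Since $W\le\max|P|+We^{-2k}$, we obtain $W\le2Ae^{C_1T}$ for large $k$. Both claims follow. ■

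We now construct step functions which nearly annihilate the low-degree part. Let
$$\varphi_r(\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^2,\qquad\omega=\varphi_k^2\,\varphi_{\lceil100T\rceil}^{\lceil(C_1+2)T\rceil}.$$
Then $\omega$ is an even trigonometric polynomial of degree at most $Ck$, with $0\le\omega\le1=\omega(0)$. For $|\theta|\le\pi$,
$$\omega(\theta)\le C(1+k|\theta|)^{-4},\qquad\omega(\theta)\le e^{-(C_1+2)T}\quad\text{if }|\theta|\ge\frac1{16T}.\tag{4}$$
Fix $C_*$ so that $C_1k+\deg\omega<Q/4$.

*Local filters.* Let $\mathcal D(\theta)=Q^{-1}\sum_{|j|<Q/2}e^{\mathrm ij\theta}$, so that $|\mathcal D'|\le Q$. For a sliver $I=(b(\psi),b(\psi')]\subset U$ in the cell $J_{i_0}$, put
$$\beta_i=\int_\psi^{\psi'}\omega(\theta_i-\theta)\mathcal D'(\theta-\theta_i)\,d\theta,\qquad h_I=\mathbf 1_I-\sum_{i=0}^M\beta_i(\iota_{b_i}-\iota_{b_{i_0}}).$$
By (4), $|\beta_i|\le C\lambda^{-1}(1+|i-i_0|)^{-4}$ for $0\le i\le M$. For the other residues modulo $Q$, we have $|\beta_i|\le2\pi e^{-(C_1+2)T}$. In particular,
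$$\|h_I\|_\infty\le C,\qquad\int h_I^2\,dt\le\frac C{\lambda T}.\tag{5}$$

*Global filters.* For integers $j$ with $Q/4<j<3Q/4$, put
$$u_i=\frac{\sum_{5M/8\le i'<7M/8}\omega(\theta_i-\theta_{i'})}{\sum_{i'\bmod Q}\omega(\theta_{i'})},\qquad H_j=\sum_{M/2\le i<M}u_ie^{\mathrm ij\theta_i}\mathbf 1_{J_i}.$$
We have $0\le u_i\le1$ and $\sum_{i\bmod Q}u_i=M/4$. Outside $M/2\le i<M$, (4) gives $u_i\le Me^{-(C_1+2)T}$. By the Cauchy–Schwarz inequality,
$$\|H_j\|_\infty\le1,\qquad\int|H_j|^2dt\ge c.\tag{6}$$
All filters are supported in $[0,1]$.

**Lemma 7** *For large $k$, under the hypothesis of Lemma 6, every filter $h$ satisfies $|\int hq\,d\mu|\le Ae^{-T}$. Moreover, for each filter there is a function $\tilde h$ with $\Pi\tilde h=0$ and $\|h-\tilde h\|_\infty\le2e^{-T}$.*

**Proof** Take $P$ from Lemma 6. Trigonometric interpolation at the points $\theta_i$ reproduces $(P-P(\theta_{i_0}))\,\omega(\cdot-\theta)$. Differentiate this identity at $\theta$, using $\omega(0)=1$ and $\omega'(0)=0$, and integrate from $\psi$ to $\psi'$. The result is
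$$P(\psi')-P(\psi)=\sum_{i\bmod Q}\beta_i\big(P(\theta_i)-P(\theta_{i_0})\big).$$
Next, $u_i(P(\theta_{i+1})-P(\theta_i))$ is a trigonometric polynomial in $\theta_i$ of degree below $Q/4$. Hence
$$\sum_{i\bmod Q}u_ie^{\mathrm ij\theta_i}\big(P(\theta_{i+1})-P(\theta_i)\big)=0.$$
In both identities, drop the indices which do not occur in the filter and replace $P$ by $F\circ b$. The total error is at most $CQ^2A(e^{-2T}+e^{-k})\le Ae^{-T}$. This proves the first claim.

The hypothesis of Lemma 6 always holds with $A=\|q\|_{L^1(\mu)}$. Thus the real and imaginary parts of $h$ define functionals of norm at most $e^{-T}$ on the polynomials of degree at most $k$ in $L^1(\mu)$. By the Hahn–Banach theorem, each is represented by a function bounded by $e^{-T}$. Subtracting these functions gives $\tilde h$. ■

### B.4 Proof of Proposition 1

Define
$$Z_1=\sum_{I\subset U}|v(\tilde h_I)|\,\mathbf 1_I(t_0),\qquad Z_2=\Big(\operatorname*{mean}_j|v(\tilde H_j)|^2\Big)^{1/2}\mathbf 1_U(t_0).$$
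Combine Lemma 4, (5), (6) and the bounds on the joint density. For $k$ large in terms of $\lambda$, they give
$$EZ_1^2\le\frac C{\lambda T},\qquad EZ_2^2\ge c,\qquad EZ_2^4\le C.$$
By the Paley–Zygmund inequality, $P(Z_2\ge c_2)\ge3p_0$ for absolute constants $c_2,p_0>0$.

Let $\Omega$ be the event that both of the following hold:

- $|z(\iota_y)|\le k$ for all but a fraction $1/T$ of the probes $y$;
- $|z(h-\tilde h)|\le e^{-T/2}$ for every filter $h$.

By Lemma 4 and Markov's inequality, $P(\Omega^c)\le2k^{-3/2}+8(\lambda M+Q)e^{-T}$. This is at most $p_0$ for large $k$.

Suppose that $w\in\Omega$ is successful. By Lemma 5(iii), Lemma 7 applies with $A=6s\tau+k$. For every filter,
$$|v(h)-v(\tilde h)|=\Big|\int hq\,d\mu+z(h-\tilde h)\Big|\le(\tau+1)e^{-T/3}.$$
For the sliver $I$ containing $t_0$, Lemma 5(i) and the decay of $\beta_i$ give $|v(h_I)-\tau|\le C\tau/\lambda$. This is at most $\tau/2$ for large $\lambda$, so $\tau\le3Z_1+3e^{-T/3}$.

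By Parseval's identity modulo $Q$ and Lemma 5(ii), we have $\operatorname{mean}_j|v(H_j)|^2\le24M\tau^2$. Combining these bounds,
$$Z_2\le C_2\sqrt T\,Z_1+e^{-T/4},\tag{7}$$
with $C_2$ absolute.

Now fix $\lambda$ so large that also $P(C_2\sqrt TZ_1\ge c_2/2)\le C/\lambda\le p_0$, and then fix $k_0$. With probability at least $p_0$, we have $w\in\Omega$, $t_0\in U$, and (7) fails. Such a $w$ is not successful. The error probability is therefore at least
$$p_0\eta/M'=p_0\eta s/M\ge c\min\{1,m/\sqrt k\}.$$
If $v=0$, Lemma 5 shows that no $w$ is successful. The same bound then follows from $P(t_0\in U)\ge c$. ■

### B.5 The Four Bounds

Put $\ell=\log n$ and $\Lambda=\log(D/\ell)$. By taking the constant in $n\le e^{cD}$ small, we may assume that $\Lambda$ exceeds any given absolute constant.

*(a)* Take $k=\max\{k_0,\lceil32\ell/\Lambda\rceil\}$ and $\rho^2=8\ell/D$. Then $k\le k_0\ell$, $D\ge32k$, $\rho\le1/8$, and $4\rho^2+3\sqrt{k/D}\le e^{-\Lambda/4}$. Hence $n^2\kappa\le e^{2\ell-k\Lambda/8}\le e^{-k}$.

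Two independent uniform unit vectors have $|\langle x,x'\rangle|>\rho$ with probability at most $2e^{-D\rho^2/2}=2n^{-4}$. So, with probability at least $1/2$, the test point and the training points in its block satisfy the hypothesis of Proposition 1.

Draw the targets on the blocks independently as in that proposition. Then $\varepsilon_{\rm lin}\ge c\min\{1,m/\sqrt k\}\ge c\varepsilon$. Corollary 1 gives the claim on average over the target, and hence for some target.

*(b)* Take $k=\lfloor c_1\ell/\Lambda\rfloor$, with the absolute constant $c_1$ so small that $\binom{D+k}k\le n^{1/4}$. If $k<2$, then $\varepsilon\ge c$ and there is nothing to prove. Otherwise, kPCR with the polynomial kernel of degree $k$ is least squares on $\mathcal P_k$.

We first bound the approximation error by an argument similar to that of Kane (2011). On one sphere, let $x$ be uniform, and obtain $x'$ by running the diffusion generated by the spherical Laplacian from $x$ for time $t=1/(k(D-1))$. Their angle $\alpha$ satisfies $E\cos\alpha=e^{-1/k}$, so $E\alpha\le\pi/\sqrt{2k}$.

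The target changes sign at most $2m$ times on almost every great circle. Hence $P(f(x)\ne f(x'))\le mE\alpha/\pi$. In terms of the spherical harmonic components $f^{(j)}$,
$$\sum_j\big(1-e^{-tj(j+D-2)}\big)\|f^{(j)}\|^2=2P(f(x)\ne f(x'))\le m\sqrt{2/k}.$$
Thus the residual $r$ of $f$ after projection onto $\mathcal P_k$ has $\|r\|^2\le3m/\sqrt k$.

The rest follows Cohen et al. (2013). Let $\Phi$ be the vector of an orthonormal basis of $\mathcal P_k$. By symmetry, $\|\Phi(x)\|^2=\dim\mathcal P_k\le n^{3/4}$. By (C4), the empirical second moment matrix of $\Phi$ dominates half the identity, except with probability $ne^{-n^{1/4}/8}\le C\varepsilon$. When it does, the squared error of the fit is at most
$$\|r\|^2+4\Big\|\frac1n\sum_ir(X_i)\Phi(X_i)\Big\|^2.$$
This has mean at most $5\|r\|^2$, and the classification error is bounded by the squared error.

*(c)* We use the leave-one-out argument of Vapnik (1998). Almost surely, $n+1$ examples are strictly separable. The SVM weight vector is a nonnegative combination of signed feature vectors on the margin. By Carathéodory's theorem, at most $N$ of them are needed. Deleting any other example leaves the solution unchanged, so there are at most $N$ leave-one-out errors.

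*(d)* The signs of functions in $\mathcal P_m$ have VC dimension at most $N$. By (C5), they have a $1/n$-net with at most $2^{CN\log n}$ elements. Each element is a linear rule with $a_1=\dots=a_n=0$. Select the element nearest to the SVM solution and apply (c). ■

## Appendix C. Cited Inequalities

**(C1)** *Geometric Brascamp–Lieb inequality* (Ball, 1989), in Gaussian form. Let $v_l$ be unit vectors and $c_l>0$, with $\sum_lc_lv_lv_l^\top$ equal to the identity. For nonnegative functions $g_l$, a standard Gaussian vector $G$ and $\gamma\sim\mathcal N(0,1)$,
$$E\prod_lg_l(\langle G,v_l\rangle)^{c_l}\le\prod_l\big(Eg_l(\gamma)\big)^{c_l}.$$

**(C2)** *Uniform deviations* (symmetrization and bounded differences; see Boucheron et al., 2013). Consider at most $u$ independent variables $\xi_j$ and $\{0,1\}$-valued functions $g_{j,\beta}$. Suppose that varying $\beta$ produces at most $J$ vectors $(g_{j,\beta}(\xi_j))_j$ on every sample. Then $\sup_\beta\sum_j(Eg_{j,\beta}-g_{j,\beta}(\xi_j))$ exceeds $2\sqrt{2u\log J}+t$ with probability at most $e^{-2t^2/u}$.

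**(C3)** *Remez inequality* (Erdélyi, 1992; Borwein and Erdélyi, 1995, Section 5.1). If a real trigonometric polynomial of degree $d$ is bounded in absolute value by $1$ outside a subset of $[-\pi,\pi)$ of measure $\sigma\le\pi/2$, then it is bounded by $e^{4d\sigma}$ everywhere.

**(C4)** *Matrix Chernoff bound* (Tropp, 2012). Let $\Phi_1,\dots,\Phi_n\in\mathbb R^J$ be i.i.d., with identity second moment matrix and $\|\Phi_i\|^2\le J$. The smallest eigenvalue of $n^{-1}\sum_i\Phi_i\Phi_i^\top$ is below $1/2$ with probability at most $Je^{-n/(8J)}$.

**(C5)** *Covering numbers* (Haussler, 1995). Under any distribution, a class of VC dimension $J$ has a $\delta$-net for the probability of disagreement with at most $e(J+1)(2e/\delta)^J$ elements.
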